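\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amsfonts}

\newtheorem{theorem}{\indent {Theorem}}
\newtheorem{lemma}{\indent {Lemma}}
\newcommand{\qed}{\ \ {\bf q.e.d.}}

\def\0{{\bf 0}}
\def\1{{\bf 1}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}

\begin{document}

\title{A sharp threshold for smooth distributed averaging with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth distributed averaging algorithms on time-varying networks, with no limit on the number of variables that an agent stores or sends. Suppose that the links appearing in each block of $B$ rounds connect the $n$ agents, and that the agents may know the last $k$ communication graphs in full. If $k<B$, the optimal worst-case convergence time is $\Theta(n^2B\log(1/\epsilon))$, and a memoryless rule attains it. The lower bound assumes neither linearity nor conservation of the sum. If $k\geq B$, a linear algorithm converges in time $O(nB\log(2/\epsilon))$. Agents that see the graphs only within distance $r$ need time $\Omega(n^2\log(1/\epsilon)/(k+r))$, even when every graph is connected. These results answer a question of Olshevsky and Tsitsiklis: for smooth algorithms, the quadratic barrier yields to information about the topology, but not to additional state variables alone.
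\end{abstract}

\section{Introduction}

This paper asks whether memory can speed up distributed averaging when the network changes over time. In the averaging problem, each of $n$ agents starts with a real number, and all of them must estimate the mean of these numbers by exchanging messages with their neighbors.

Olshevsky and Tsitsiklis \cite{OT10} proved that every smooth algorithm whose state is one number per agent needs on the order of $n^2$ rounds. They asked whether the worst-case time changes when an agent may use the last $k$ sets of messages it received, or may keep extra variables. On a fixed graph, memory is known to help \cite{MGS98,OCR09}, and one extra variable gives linear time \cite{O14}. The convergence time of \cite{OT10}, however, is a worst case over time-varying graphs. We settle the question in that setting.

We first define the algorithms, then give examples and describe the results.

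\subsection{Background and basic definitions}

\noindent {\bf Definition of smooth algorithms:} Agents $1,\ldots,n$ have inputs $x_1(0),\ldots,x_n(0)$. In round $t=0,1,\ldots$ they communicate over an undirected graph $G(t)$, in which $N_i(t)$ is the set of neighbors of agent $i$. Graphs with a negative index are empty. Agent $i$ has a state $s_i(t)$ of any finite dimension, which may grow with $n$ and $t$. It sends the whole state to its neighbors, and
\begin{align}
s_i(0)&=g_i(x_i(0)), \nonumber\\
s_i(t+1)&=f_{i,t}\big(s_i(t),(s_j(t))_{j\in N_i(t)}\big), \label{model}\\
x_i(t)&=h_{i,t}(s_i(t)), \qquad t\geq 1. \nonumber
\end{align}
Here $x_i(t)$ is the agent's estimate of the mean. The algorithm is {\em smooth} if all of these maps are differentiable. The maps may depend on $n$, $B$ (defined below), the round, and the identities of the agent and of its neighbors. The maps $g_i$ and $h_{i,t}$ do not depend on the graphs.

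The algorithm has {\em horizon} $k\geq1$ if the following two conditions hold.
\begin{itemize}
\item[(H1)] The map $f_{i,t}$ depends on the graph sequence only through $G(t-k+1),\ldots,G(t)$.
\item[(H2)] When all inputs are equal, $s_i(t)$ depends on the graph sequence only through $G(t-k+1),\ldots,G(t-1)$.
\end{itemize}
It has, in addition, {\em radius} $r\geq 1$ if in both conditions each graph enters only through the labeled subgraph induced by the agents within distance $r$ of $i$.

\bigskip

\noindent {\bf Remark:} Condition (H2) keeps the agents from evading (H1) by writing the topology into their states. It concerns equal inputs only. For all other inputs, the state may depend on the entire past. For $k=1$, it says that a network which starts in agreement behaves in the same way whichever links appear.

\bigskip

\noindent {\bf Definition of convergence time:} A graph sequence is {\em $B$-connected} if the union of $G(jB),\ldots,G(jB+B-1)$ is connected for every $j\geq0$. Thus $B=1$ means that every graph is connected. Let $\bar x$ be the mean of the inputs, let $\1$ be the all-ones vector, and put
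\[ V(t)=\|x(t)-\bar x\1\|^2, \]
where the norm is Euclidean. The convergence time $T(n,B,\epsilon)$ is the least $T$ such that $V(t)\leq\epsilon V(0)$ for all $t\geq T$, all inputs that are not all equal, and all $B$-connected sequences.

\subsection{Examples}

\begin{enumerate}
\item The local averaging algorithms of \cite{OT10} have horizon $1$, because continuity forces them to leave equal inputs unchanged. One of them is the lazy Metropolis rule
\begin{equation}\label{metro}
x_i(t+1)=x_i(t)+\!\!\sum_{j\in N_i(t)}\!\frac{x_j(t)-x_i(t)}{2\max(d_i(t),d_j(t))},
\end{equation}
where $d_i(t)$ is the degree of $i$ in $G(t)$.

\item Suppose all agents use the same initialization and update by
\[ s_i(t+1)=\Theta_t(s_i(t))+\!\!\sum_{j\in N_i(t)}\!\Psi_{ijt}(s_i(t),s_j(t)), \]
where $\Psi_{ijt}$ may depend on $G(t)$ and $\Psi_{ijt}(s,s)=0$. With differentiable maps, this is a smooth algorithm of horizon $1$. The momentum methods of \cite{MGS98,O14} have this form, as do higher-order filters and their smooth nonlinear variants. No relation between $\Psi_{ijt}$ and $\Psi_{jit}$ is required.

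\item Suppose $x_i(t+1)$ is a differentiable function of the agent's last $k$ values and last $k$ sets of messages, chosen according to the last $k$ graphs. This is the model proposed in \cite{OT10}. As there, require convergence whenever the links that appear infinitely often connect the agents. Any $k$ consecutive graphs can be made to recur forever in such a sequence, so by continuity equal inputs stay unchanged. The algorithm therefore has horizon $k$.
\end{enumerate}

Flooding shows that (H2) cannot be dropped. Let each agent keep, for every $j$, a flag saying whether it has learned $x_j(0)$, together with a copy of that value. Copying from the first neighbor whose flag is $1$ is a polynomial update, and it gives the exact mean in $(n-1)B$ rounds. But the flags record old graphs even when all inputs are equal.

\subsection{Our contribution}

We show that the best convergence time of a smooth algorithm of horizon $k$ is
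\[
\begin{array}{ll}
\Theta(n^2B\log(1/\epsilon)) & \mbox{if } k<B,\\[2pt]
O(nB\log(2/\epsilon)) & \mbox{if } k\geq B.
\end{array}
\]
In the first regime no amount of memory improves the order of the time achieved by Eq.~(\ref{metro}). In the second, we give a linear algorithm; for $B=1$ it is time-invariant and uses two variables per agent. That algorithm needs a global view of the topology, and we prove that a bounded horizon and a bounded radius bring back the quadratic bound. Finally, on sequences of matchings we identify the exact optimum at horizon $1$: it is plain pairwise averaging.

Several lower bounds for time-varying networks are already known. Kovalev et al.\ \cite{KGRG21} bound the time of decentralized optimization in terms of a condition number $\chi$ of the network. Their argument limits the speed at which information travels, and uses $\chi\approx n$. Such an argument cannot give more than order $nB$ rounds for averaging, because of flooding. Sundararajan, Van Scoy and Lessard \cite{SVL19} rule out acceleration for a parametrized family of linear methods when the gossip matrices are constrained by a spectral bound. Slowly varying networks are studied in \cite{MRKG23,D26}.

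The closest quadratic bound is that of Dinitz et al.\ \cite{DFGN17}; see also \cite{GMPS21}. It applies to load balancing, in which matched agents exchange a conserved load, and it uses an adversary that keeps reordering a line. Our algorithms need not conserve anything. The main new step is that the linearization of a smooth algorithm, {\em read backward in time}, moves a conserved quantity along the edges, whatever the dimension of the state.

\section{Formal statements and proofs of main results}

Logarithms are natural, and $0<\epsilon<1$.

\begin{theorem}\label{main}
Let $n\geq3$ and $B\geq 1$.
\begin{enumerate}
\item[(a)] If $k<B$, every smooth algorithm of horizon $k$ satisfies
\[ T(n,B,\epsilon)\geq \frac{n^2B}{13}\log\frac1\epsilon . \]
\item[(b)] The lazy Metropolis rule satisfies
\[ T(n,B,\epsilon)\leq B\left\lceil 486\,n^2\log\frac1\epsilon\right\rceil . \]
\item[(c)] There is a linear algorithm of horizon $B$ with
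\[ T(n,B,\epsilon)\leq B\left\lceil 2n\log\frac{72}\epsilon\right\rceil . \]
For $B=1$, its state has dimension two and its update depends only on $G(t)$.
\end{enumerate}
\end{theorem}

\bigskip

\begin{theorem}\label{local}
Let $n\geq35(k+r)$ and $\epsilon\leq1/2$. Every smooth algorithm of horizon $k$ and radius $r$ satisfies
\[ T(n,1,\epsilon)\geq\frac{n^2}{2100\,(k+r)}\log\frac1\epsilon . \]
This holds even if every $G(t)$ is a tree of maximum degree at most three.
\end{theorem}

\bigskip

For the third theorem, call a family of graph sequences {\em closed under shuffling} if it is preserved by the following operation. Choose a time $t$ and a permutation that maps each component of $G(t)$ to itself, and use it to relabel $G(0),\ldots,G(t-1)$. By {\em component averaging} we mean the ideal rule that replaces every value, in every round, by the mean over its component.

\begin{theorem}\label{exact}
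Consider a family of graph sequences that is closed under shuffling, and a time $t\geq1$. For every smooth algorithm of horizon $1$, the supremum of $V(t)/V(0)$ over the family and over nonconstant inputs is at least the corresponding supremum for component averaging.
\end{theorem}

\bigskip

\noindent {\bf Remark:} Shuffling preserves $B$-connectivity. Indeed, it does not change the components of a union of consecutive graphs that includes $G(t)$, and any other block is either relabeled as a whole or left alone. On a matching, component averaging is pairwise averaging. Hence on $B$-connected sequences of matchings, pairwise averaging is exactly optimal among smooth algorithms of horizon $1$, for every $n$, $B$ and $t$.

\bigskip

\noindent {\bf Remark:} The factor $nB$ in Theorem \ref{main}(c) is of optimal order for small fixed $\epsilon$. If a line appears once per block, information needs order $nB$ rounds to cross it.

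\subsection{Proof of the lower bounds}

Here is the plan. As in \cite{OT10}, we linearize at the zero input. The linearized system may have arbitrarily large dimension, so we do not study its eigenvalues. We show that its adjoint carries a scalar flow backward in time, and that this flow is blind to old graphs. We then choose the old graphs at random, so that on average the flow does no better than diffusion.

Adjoint sequences are a standard tool for products of stochastic matrices \cite{TN14}. An invariance condition resembling (H2) is known to limit the acceleration of Markov chains \cite{AST21}.

Fix a smooth algorithm of horizon $k$, a final time $t_*\geq1$, and a graph sequence. Let $\bar s_i(t)$ be the states for the zero input. Let $q_i(t)$ be the derivative at $a=0$ of $s_i(t)$ for the input $a\1$. Let $A_{ij}(t)$ be the derivative of $f_{i,t}$ with respect to $s_j$, evaluated at $\bar s(t)$. This matrix is zero unless $j=i$ or $j\in N_i(t)$. The chain rule gives
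\begin{equation}\label{forward}
q_i(t+1)=\sum_jA_{ij}(t)q_j(t).
\end{equation}
Given $w\in\R^n$, define row vectors backward in time by
\begin{align}
\lambda_i(t_*)&=w_i\,h_{i,t_*}'(\bar s_i(t_*)),\nonumber\\
\lambda_j(t)&=\sum_i\lambda_i(t+1)A_{ij}(t). \label{backward}
\end{align}
Finally, define the scalars
\[ \mu_i(t)=\lambda_i(t)q_i(t),\quad F_{ij}(t)=\lambda_i(t+1)A_{ij}(t)q_j(t). \]
We call $\mu_i(t)$ the {\em mass} of agent $i$, and $F_{ij}(t)$ the {\em flow} from $i$ to $j$.

\begin{lemma}\label{flow}
Suppose that, on the given graph sequence, $V(t_*)\leq\rho^2V(0)$ for all nonconstant inputs, and let $w^T\1=0$. Then:
\begin{enumerate}
\item $\mu(t_*)=w$.
\item For $0\leq t<t_*$,
\[ \mu_i(t)=\mu_i(t+1)+\sum_{j\in N_i(t)}\big(F_{ji}(t)-F_{ij}(t)\big). \]
\item For fixed $w$, the flows $F(t)$ depend only on $G(t-k+1),\ldots,G(t_*-1)$.
\item $\|\mu(0)\|\leq\rho\|w\|$.
\end{enumerate}
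\end{lemma}

\begin{proof}
Let $J$ be the Jacobian at $\0$ of the map $x(0)\mapsto x(t_*)$. Approximating $a\1$ by nonconstant inputs and using continuity, we see that this map fixes $a\1$. Hence $J\1=\1$. Applying the hypothesis to the inputs $\delta v$ and letting $\delta\to0$ gives
\begin{equation}\label{jac}
\|Jv\|\leq\rho\|v\|\quad\mbox{whenever } v^T\1=0 .
\end{equation}
\begin{enumerate}
\item By the chain rule, $\mu_i(t_*)=w_i(J\1)_i=w_i$.
\item Eq.~(\ref{forward}) gives $\sum_jF_{ij}(t)=\mu_i(t+1)$, and Eq.~(\ref{backward}) gives $\sum_jF_{ji}(t)=\mu_i(t)$. Subtract.
\item By (H1) and (H2), the quantities $\bar s(u)$, $q(u)$ and $A(u)$ depend only on $G(u-k+1),\ldots,G(u)$, and the first two do not depend on $G(u)$. The flows $F(t)$ are built from $q(t)$, from $A(t),\ldots,A(t_*-1)$, and from $\bar s(t_*)$.
\item Since $q_i(0)=g_i'(0)$, the chain rule gives $\mu(0)=J^Tw$. This vector has zero sum, because $J\1=\1$. By Eq.~(\ref{jac}),
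\[ \|\mu(0)\|^2=w^TJ\mu(0)\leq\rho\|w\|\,\|\mu(0)\|. \]
\end{enumerate}
\end{proof}

The next lemma rests on the familiar fact that a random swap has the same mean effect as pairwise averaging; compare \cite{AL12}. For a vector $z$ and a permutation $\pi$, write $(z\circ\pi)_p=z_{\pi(p)}$.

Let $H_0,\ldots,H_{m-1}$ be graphs on a common vertex set, and let $P_j$ be the orthogonal projection that averages over each component of $H_j$. Choose $\sigma_0,\ldots,\sigma_{m-1}$ independently, with $\sigma_j$ uniform among the permutations that map each component of $H_j$ to itself. Let $\pi_m$ be the identity, and put
\begin{equation}\label{shuffle}
\pi_j=\pi_{j+1}\sigma_j,\qquad G_j=\pi_{j+1}(H_j).
\end{equation}
Call vectors $\nu(m),\nu(m-1),\ldots,\nu(0)$ {\em admissible} if $\nu(m)$ is deterministic and, for each $j<m$:
\begin{itemize}
\item $\nu(j)$ is a function of $G_j,\ldots,G_{m-1}$;
\item $\nu(j)$ and $\nu(j+1)$ have the same sum on each component of $G_j$.
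\end{itemize}

\begin{lemma}\label{mean}
Admissible vectors satisfy
\[ \E[\nu(0)\circ\pi_0]=P_0P_1\cdots P_{m-1}\,\nu(m). \]
In particular, some outcome has $\|\nu(0)\|\geq\|P_0\cdots P_{m-1}\nu(m)\|$.
\end{lemma}

\begin{proof}
Condition on $\sigma_{j+1},\ldots,\sigma_{m-1}$. This determines $\pi_{j+1}$, $\nu(j+1)$ and $\nu(j)$, while $\sigma_j$ remains uniform. The conditional mean of $\nu(j)\circ\pi_j$ is therefore
\[ P_j(\nu(j)\circ\pi_{j+1})=P_j(\nu(j+1)\circ\pi_{j+1}). \]
The equality holds because $\pi_{j+1}$ maps the components of $H_j$ to those of $G_j$. Take expectations and iterate. The last claim follows from convexity of the norm and its invariance under permutations.
\end{proof}

\bigskip

\noindent {\bf Proof of Theorem \ref{exact}:} Put $m=t_*=t$, and let $\rho^2$ be the supremum for the given algorithm. We may assume that it is finite. Take any sequence in the family, with first graphs $H_0,\ldots,H_{m-1}$. For $j=1,\ldots,m-1$ in turn, relabel the graphs before time $j$ by $\sigma_j$. The result is in the family, and its first graphs are $G_0,\ldots,G_{m-1}$.

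Since $k=1$, Lemma \ref{flow} shows that the masses $\mu(j)$ are admissible. Lemmas \ref{flow} and \ref{mean} then give
\[ \|P_0\cdots P_{m-1}w\|\leq\rho\|w\|\quad\mbox{whenever } w^T\1=0. \]
The $P_j$ are symmetric and preserve the zero-sum subspace. Hence the transpose $P_{m-1}\cdots P_0$ obeys the same bound on that subspace. This transpose is the matrix of component averaging. \qed

\bigskip

For the other two lower bounds we use a particular choice of the $H_j$.

\begin{lemma}\label{line}
Let $R\geq3$ and $m\geq1$. Let $H_0,\ldots,H_{m-1}$ alternate between the matchings $\{12,34,\ldots\}$ and $\{23,45,\ldots\}$ on $\{1,\ldots,R\}$. Then:
\begin{enumerate}
\item In every outcome, each $G_{j-1}\cup G_j$ is a line through all $R$ vertices.
\item There is a nonzero $\omega$ with $\omega^T\1=0$ such that any admissible vectors with $\nu(m)=\omega$ satisfy, in some outcome,
\[ \|\nu(0)\|^2\geq e^{-13(m-1)/R^2}\|\omega\|^2 . \]
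\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item Since $H_j$ is a matching, $\sigma_j(H_j)=H_j$. Thus $G_{j-1}\cup G_j=\pi_j(H_{j-1}\cup H_j)$.
\item Let $P=P_{m-1}$, and let $Q$ be the projection for the other matching. Then $P+Q=2\,{\rm Id}-{\cal L}/2$, where ${\cal L}$ is the Laplacian of the line. This Laplacian has a zero-sum eigenvector $v$ with eigenvalue $2-2c$, where $c=\cos(\pi/R)>0$. So $(P+Q)v=(1+c)v$.

Multiplying by $P$ and by $Q$ gives
\[ PQv=cPv,\qquad QPv=cQv. \]
Hence $c\|Pv\|^2=v^TPQv=c\|Qv\|^2$. In particular $\omega=Pv$ is nonzero, and
\[ \|P_0\cdots P_{m-1}\omega\|=c^{m-1}\|\omega\|. \]
The function $-\theta^{-2}\log\cos\theta$ increases on $(0,\pi/2)$. Comparing with $\theta=\pi/3$ gives $-2\log c\leq18\log2/R^2<13/R^2$. Now apply Lemma \ref{mean}.
\end{enumerate}
\end{proof}

\bigskip

\noindent {\bf Proof of Theorem \ref{main}(a):} We may assume that $T=T(n,B,\epsilon)$ is finite. Let $m\geq1$ be the least integer with $mB-1\geq T$. Then $(m-1)B\leq T$. Put $t_*=mB-1$, which is positive because $B\geq2$.

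Take $G_0,\ldots,G_{m-1}$ from Lemma \ref{line}, with $R=n$. Use $G_0$ in round $0$. For $j\geq1$, use $G_j$ in rounds $jB-1$ and $jB$. All other graphs before time $t_*$ are empty, and from time $t_*$ on the graphs are complete. Every block contains two consecutive matchings or a complete graph, so the sequence is $B$-connected in every outcome.

Apply Lemma \ref{flow} with $w=\omega$ and $\rho^2=\epsilon$. Let $\nu(m)=\omega$. Obtain $\nu(j)$ from $\nu(j+1)$ by adding the net flows of the rounds in which $G_j$ is used. Empty graphs carry no flow, so $\nu(0)=\mu(0)$.

If $G_j$ is used in round $t$ and $j\geq1$, then
\[ t-k+1\geq jB-k>(j-1)B. \]
The last use of $G_{j-1}$ is in round $(j-1)B$. By part 3 of Lemma \ref{flow}, the flows across $G_j$ therefore depend only on $G_j,\ldots,G_{m-1}$. So the vectors $\nu(j)$ are admissible. Lemma \ref{line} and part 4 of Lemma \ref{flow} give
\[ \epsilon\geq e^{-13(m-1)/n^2}. \]
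It follows that $T\geq(m-1)B\geq(n^2B/13)\log(1/\epsilon)$. \qed

\bigskip

\noindent {\bf Proof of Theorem \ref{local}:} Now two matchings must be present at once. We keep them out of each other's sight by replacing each vertex with a long path.

Put $K=k+r$ and $R=\lfloor n/(7K)\rfloor$. Then $R\geq5$ and $R\geq n/(8.4K)$. Divide the agents into $R$ paths, called {\em rods}, each with $\ell$ or $\ell+1$ agents, where $\ell\geq7K\geq14$. The edges of the rods are always present. The agents in positions $1$, $1+3K$ and $1+6K$ of a rod are its {\em ports} $0$, $1$ and $2$.

Assume that the convergence time $T$ on sequences of trees of maximum degree at most three is finite. Put $p=\lceil T/K\rceil$, $t_*=pK$ and $m=p+1$. Take matchings $G_0,\ldots,G_p$ of the rods from Lemma \ref{line}. An edge of $G_j$ is realized by joining the ports numbered $j \bmod 3$ of its two rods. For $0\leq j<p$, use $G_j$ and $G_{j+1}$ in rounds $jK,\ldots,(j+1)K-1$. From time $t_*$ on, use a fixed line. Every graph is then a tree of maximum degree at most three.

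Let $w$ spread each coordinate of $\omega$ evenly over the corresponding rod, and apply Lemma \ref{flow} with $\rho^2=\epsilon$.

{\em Claim: the flows across the edges of $G_j$ depend only on $G_j,\ldots,G_p$.}

For $j=0$ there is nothing to prove. Let $j\geq1$, and compare two outcomes with the same $G_j,\ldots,G_p$. Let $U_\delta$ be the set of agents within $\delta$ steps, along their own rod, of port $j\bmod3$. The set $U_{3K-1}$ contains no other port. The matching $G_{j-3}$, if it exists, is gone by time $(j-2)K$. From that time on, the two outcomes therefore have the same edges at every agent of $U_{3K-1}$. Also, for $\delta<3K$, all neighbors of $U_\delta$ lie in $U_{\delta+1}$.

Suppose $t\geq(j-1)K$ and $i\in U_{2K}$. Since $k\leq K$ and $r<K$, the radius-$r$ neighborhoods of $i$ in the last $k$ graphs are the same in both outcomes. So $f_{i,t}$, $\bar s_i(t)$ and $q_i(t)$ are the same. Consequently, $A_{il}(t)$ is the same for all $i\in U_{2K-1}$ and all $l$.

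Let $t_1=\min(t_*,(j+1)K)$. Then $\lambda_i(t_1)$ is the same in both outcomes for $i\in U_{2K}$. If $t_1=t_*$, this follows from the terminal condition in Eq.~(\ref{backward}). Otherwise $\lambda(t_1)$ depends only on graphs from time $t_1-k+1\geq jK$ on, and those coincide.

Each backward step in Eq.~(\ref{backward}) uses only an agent and its neighbors. By induction, $\lambda(t_1-u)$ is the same on $U_{2K-1-u}$ for $0\leq u\leq2K-1$. The matching $G_j$ is present only in rounds $t$ with $(j-1)K\leq t<t_1$. In these rounds, all three factors of $F_{il}(t)$ thus coincide for $i,l\in U_0$. This proves the claim.

Let $\nu(m)=\omega$. Obtain $\nu(j)$ from $\nu(j+1)$ by adding, for each rod, the total net flow into it across $G_j$. By the claim, these vectors are admissible. Moreover, $\nu(0)$ lists the sums of $\mu(0)$ over the rods. Hence
\[ \|\mu(0)\|^2\geq\frac{\|\nu(0)\|^2}{\ell+1},\qquad \|w\|^2\leq\frac{\|\omega\|^2}{\ell}. \]
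Lemmas \ref{flow} and \ref{line} now give $\epsilon\geq(14/15)e^{-13p/R^2}$. Since $\epsilon\leq1/2$, we have $\log(15/14)\leq0.1\log(1/\epsilon)$, and so
\[ p\geq\frac{0.9R^2}{13}\log\frac1\epsilon>1 . \]
Therefore $T>(p-1)K\geq pK/2$. Substituting $R\geq n/(8.4K)$ finishes the proof. \qed

\bigskip

\noindent {\bf Remark:} The lower bounds also apply to the easier problem of reaching agreement on any value. Suppose that equal inputs give estimates equal to the common input, and let $V(t)$ measure the deviation of $x(t)$ from its own mean. Part 4 of Lemma \ref{flow} is unaffected, because $w^T\1=0$. In contrast, a nonsmooth rule with two variables per agent reaches agreement in linear time \cite{CFN15}.

\bigskip

\noindent {\bf Remark:} For even $n\geq6$, we can use the two perfect matchings of a cycle in Lemma \ref{line}, with $c=\cos(2\pi/n)$. All outcomes in the proof of Theorem \ref{main}(a) then have the same degrees in every round. So the bound holds, with $50$ in place of $13$, even if (H1) and (H2) also allow dependence on all past degrees. In particular, it covers all smooth anonymous algorithms, in which identical agents know nothing about the graphs beyond the messages they receive.

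\bigskip

\noindent {\bf Remark:} The exact location of the threshold uses the division of time into blocks. If {\em every} $B$ consecutive graphs must have a connected union, use one matching every $\lfloor B/2\rfloor$ rounds. The same proof then gives $\Omega(n^2B\log(1/\epsilon))$ for $k\leq B/2$ and $\epsilon\leq 1/2$, $n\geq 7$.

\subsection{Proof of the upper bounds}

A quadratic bound for Eq.~(\ref{metro}) is known on connected graphs \cite{O14,O16}. For $B$-connected sequences, the general estimate of \cite{NOOT09} loses a factor of the maximum degree. We remove that factor by combining the cut argument of \cite{NOOT09} and the shortest-path estimate of \cite{NOSY10} with a covering argument.

\bigskip

\noindent {\bf Proof of Theorem \ref{main}(b):} The update matrices are symmetric and doubly stochastic, with eigenvalues in $[0,1]$. So $V(t)$ is nonincreasing, and it suffices to show that each block multiplies it by at most $1-1/(486n^2)$. We consider the first block, and write $\Delta=V(0)-V(B)$.

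For a function $\varphi$, put
\[ D(\varphi)=\sum_i\varphi(x_i(0))-\sum_i\varphi(x_i(B)). \]
If $\varphi$ is convex, then in every round the sum of $\varphi(x_i)$ over each component does not increase. In particular, $D(\varphi)\geq0$. Also, $D(x^2/2)=\Delta/2$.

Let $C$ be a component of $G(t)$, where $0\leq t<B$. Let $I$ be the smallest interval containing the values of $C$ at time $t$, and suppose its length $L$ is positive. Let $\hat I$ be the concentric closed interval of length $3L$. Let $n_I$ count the agents with $x_i(0)\in\hat I$, and suppose $n_I\geq1$. Let $\varphi_I$ be a continuously differentiable function whose second derivative is $1$ on $\hat I$ and $0$ elsewhere. We claim that
\begin{equation}\label{interval}
D(\varphi_I)\geq\frac{L^2}{48\,n_I}.
\end{equation}

Write $W$ for the update matrix on $C$. On $I$, the function $\varphi_I$ is $x^2/2$ plus an affine function. Round $t$ therefore lowers the sum of $\varphi_I$ over $C$ by
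\[ \tfrac12x^T({\rm Id}-W^2)x\geq\tfrac12\sum_{\{i,j\}}W_{ij}(x_i-x_j)^2 , \]
where the last sum is over the edges of $C$.

Join agents with the smallest and largest values in $C$ by a shortest path. Each agent is adjacent to at most three vertices of this path, so the degrees along it sum to at most $3|C|$. The numbers $1/W_{ij}$ along it thus sum to at most $12|C|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{comp}
D(\varphi_I)\geq L^2/(24|C|).
\end{equation}

Next we bound $|C|$. Choose a continuously differentiable, piecewise quadratic function $\beta:\R\to[0,1]$ that equals $1$ on $I$, vanishes outside $\hat I$, and has $|\beta''|\leq4/L^2$. Then $\beta+4\varphi_I/L^2$ is convex. Comparing its sums at times $0$ and $t$ gives
\[ |C|\leq\sum_i\beta(x_i(t))\leq n_I+4D(\varphi_I)/L^2 . \]
If $D(\varphi_I)>L^2/4$, then Eq.~(\ref{interval}) is immediate. Otherwise $|C|\leq2n_I$, and it follows from Eq.~(\ref{comp}).

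Now let $a<b$ be consecutive distinct input values. In some round of the block, an edge joins $\{i:x_i(0)\leq a\}$ to its complement for the first time. At the start of that round, the values on the two sides are still at most $a$ and at least $b$. The component of that edge therefore has $I\supseteq[a,b]$, and in particular $n_I\geq1$.

The intervals obtained in this way cover the range of the inputs, whose length we call $Z$. By the Vitali covering lemma, we can select some of them so that the $\hat I$ are disjoint and have total length at least $Z/3$. For the selected intervals,
\[ \sum L\geq Z/9,\qquad \sum n_I\leq n. \]
Also $\sum D(\varphi_I)\leq\Delta/2$, because $x^2/2-\sum\varphi_I$ is convex. By Eq.~(\ref{interval}) and Cauchy--Schwarz,
\[ \frac{Z^2}{81}\leq\Big(\sum n_I\Big)\Big(\sum\frac{L^2}{n_I}\Big)\leq24\,n\Delta . \]
Since $V(0)\leq nZ^2/4$, we obtain $\Delta\geq V(0)/(486n^2)$. \qed

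\bigskip

The fast algorithm gathers the inputs at a root and broadcasts the result, as is standard on a fixed tree. We choose its weights so that the tree may change completely in every round.

\bigskip

\noindent {\bf Proof of Theorem \ref{main}(c):} First let $B=1$. To every connected graph assign, by a fixed rule, a spanning tree rooted at agent $1$. In the tree for the current round, let $p(i)$ be the parent of $i$, with $p(1)=1$. Let $\psi_i$ be the number of agents in the subtree of $i$, divided by $n$. Thus $\psi_1=1$.

Agent $i$ starts with $u_i(0)=x_i(0)$ and $y_i(0)=0$, and updates by
\begin{align*}
u_i(t+1)&=(1-\psi_i)u_i(t)+\sum_{j\ {\rm child\ of}\ i}\psi_ju_j(t),\\
y_i(t+1)&=(1-\psi_i)y_i(t)+\psi_iy_{p(i)}(t)+u_i(t)/n .
\end{align*}
Its estimate is $x_i(t)=u_i(t)+y_i(t)$. Write the first equation as $u(t+1)=W_tu(t)$, and put $\theta^2=1-1/n$. The matrix $W_t$ is nonnegative, and every row sums to $\theta^2$. Its first column is zero, and each of its other columns sums to $1$.

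For the input $a\1$, we get $u(t)=a\theta^{2t}\1$ and $y(t)=a(1-\theta^{2t})\1$, whatever the graphs are. Hence (H2) holds and $x(t)=a\1$. (On a disconnected graph, which is irrelevant to $T$, let each agent move the fraction $1/n$ of $u_i$ to $y_i$. This preserves these formulas.) By linearity, we may now assume that $\bar x=0$ and $\|x(0)\|=1$.

Applying Cauchy--Schwarz to each row gives, for every $z$,
\[ \|W_tz\|^2\leq\theta^2(\|z\|^2-z_1^2). \]
It follows that $\|W_t^T\|=\|W_t\|\leq\theta$ and $\|u(t)\|\leq\theta^t$. By telescoping, we also get
\begin{equation}\label{root}
\sum_{s\geq0}\theta^{-2s}u_1(s)^2\leq1 .
\end{equation}
The quantity $\1^Tu(t)+ny_1(t)$ is constant in time, and so equals zero. Therefore $\|y_1(t)\1\|\leq\|u(t)\|\leq\theta^t$.

The vector $e(t)=y(t)-y_1(t)\1$ satisfies $e(0)=\0$ and
\[ e(t+1)=W_t^Te(t)+\big(u(t)-u_1(t)\1\big)/n . \]
Put $\tau=t/n$. Using Eq.~(\ref{root}) and Cauchy--Schwarz,
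\begin{align*}
\|e(t)\|&\leq\sum_{s<t}\theta^{t-1-s}\Big(\frac{\theta^s}{n}+\frac{|u_1(s)|}{\sqrt n}\Big)\\
&\leq\theta^{t-1}(\tau+\sqrt\tau).
\end{align*}
Now $x(t)=u(t)+y_1(t)\1+e(t)$. Since $\theta^{2(t-1)}\leq2e^{-\tau}$ and $2+\tau+\sqrt\tau\leq6e^{\tau/4}$, we conclude that
\[ V(t)\leq\theta^{2(t-1)}(2+\tau+\sqrt\tau)^2\leq72\,e^{-t/(2n)} . \]
This proves the case $B=1$.

For general $B$, the agents keep $u$ and $y$ fixed during each block and store the values they receive, indexed by sender. In the last round of the block they perform the update above for the union of its $B$ graphs, and clear the stored values. Every value this update needs has been received. The update depends only on the last $B$ graphs, and for equal inputs the stored values depend only on the preceding $B-1$ graphs. So the algorithm has horizon $B$, and the bound follows. \qed

\section{Conclusions}

For smooth algorithms on time-varying networks, extra variables alone do not improve the quadratic convergence time. The time drops to linear as soon as the agents can see a whole connected block of the graph sequence. Three questions remain.

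\begin{enumerate}
\item Is the factor $k+r$ in Theorem \ref{local} of the right order? For fixed $\epsilon$, it is right when $k+r$ is bounded. At $r=n$, Theorem \ref{main}(c) attains the time $n^2/r$ that it suggests. We have no matching algorithm in between.
\item For $B>1$, the algorithm of Theorem \ref{main}(c) stores the messages of an entire block. Can a smooth algorithm of horizon $B$ achieve the same time with a bounded number of variables per agent?
\item Linear algorithms with a graph-dependent response to equal inputs may violate (H2), and our lower bounds then do not apply. Does a quadratic bound hold for all such algorithms that are time-invariant, use only the current graph, and have bounded dimension, when $B\geq2$?
\end{enumerate}

\end{document}
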